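# The Price of a Deterministic Baseline in Factored Safe Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic policy never tries a second action in any state, yet in a factored MDP its experiences can suffice to improve it. We determine how close to optimal the improved policy can be. In place of state-action coverage, we assume that each action has probability at least $2^{-b}$ given the earlier actions. We give an algorithm that, with high probability, is no worse than the baseline and is within $18\Lambda$ of optimal, up to a vanishing statistical error. Here $\Lambda$ is an explicit maximum-coverage number of the dependency graph. For every graph, some deterministic baseline forces every algorithm to lose $\Lambda/9$, even with unlimited data. On a ring of $n$ factors, $\Lambda$ has order $b/n$. More generally, in every graph of bounded in-degree, near-optimality only requires the actions to be unpredictable from a set of factors whose size does not depend on $n$. For noisy environments we also obtain a polynomial sample bound, under a condition that can be checked on the batch.

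## Introduction

Many deployed controllers are deterministic, and their logs may be the only data available for designing a successor. Safe Policy Improvement (SPI) asks for a successor that is at least as good with high probability. In a flat model such logs say nothing about the dynamics of the actions that were not chosen.

Simão and Spaan (2019) observed that a factored model behaves differently. The effect of an untried action can be assembled from transition components observed in other states, and in one of their experiments a deterministic policy is improved in this way. This raises a question: *how much can a deterministic policy hide from a learner who knows the factorization?*

Existing guarantees allow it to hide everything that matters. Consider a building with $n$ rooms and one boiler, which runs exactly when the first room is cold. Every deviation from this rule uses a component of the first room that never occurs in the log. The algorithm of Simão and Spaan therefore returns the rule unchanged, and the factored coverage coefficient of Uehara and Sun (2022) is infinite for every other policy. For the remaining $n-1$ rooms, however, the log resembles a randomized experiment.

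We show that something similar holds for every rule whose actions vary enough, including rules that read all the factors. An action carries few bits, so it can be strongly tied to only a few of the independent random inputs of the environment. Up to a constant, the worst a baseline can do is to spoil $b$ factors per step, together with their descendants. We make three contributions.

1. We give a safe algorithm and a matching lower bound. Together they determine the worst-case loss from a deterministic baseline within a universal constant, for every dependency graph, reward weighting and discount factor (Theorems 1 and 2).
2. We show that every graph of bounded in-degree has a core of bounded size such that overlap on the core alone yields a near-optimal policy (Corollary 1).
3. For noisy environments, we replace overlap by empirical counts and obtain a polynomial sample bound (Theorem 3).

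## Background

This section fixes the model and the notation for its dependency graph.

### Markov Decision Processes

A Markov Decision Process (MDP) $M$ has finite sets of states $S$ and actions $A$, a transition function $T$, rewards $R:S\times A\to[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. Only $T$ is unknown. Policies may be randomized and may use the history. We write

$$V(\pi,M)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t),$$

and denote the optimal value by $V^*(M)$ and an optimal policy by $\pi^*$.

### Factored MDPs

In a factored MDP (Boutilier, Dearden, and Goldszmidt 2000), a state assigns a value $s[i]$ to each factor $i\in[n]$. Each domain has between $2$ and $d$ values. Factor $i$ has a known set of parents $Pa(i)$, which contains $i$ and has size at most $k$. The dependency function is $D(s,a,i)=(i,s[Pa(i)],a)$, and

$$T(s'\mid s,a)=\prod_{i=1}^nP\big(s'[i]\mid D(s,a,i)\big).$$

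The values of $D$ are the *components*. They form a set $\mathcal Q$, and each factor has at most $q=d^k|A|$ of them. We assume that $\mu$ is a product distribution.

The *dependency graph* has an edge $v\to i$ whenever $v\in Pa(i)$. Let $Anc_t(i)$ be the set of factors with a path of at most $t$ edges to $i$. The factors reachable from a set $U$ in $t$ steps are

$$\Gamma_t(U)=\{i: Anc_t(i)\cap U\ne\emptyset\}.$$

For a vector $x$ we write $x(J)=\sum_{v\in J}x_v$. The importance of the factors is given by weights $w_i\ge0$ with $w([n])\le1$ and

$$|R(s,a)-R(s',a)|\le w(\{i:s[i]\ne s'[i]\}).\tag{1}$$

Every reward satisfies (1) after rescaling. For an average of $n$ single-factor rewards in $[0,1]$ we can take $w_i=1/n$.

## Safe Policy Improvement

This section states the goal and explains why a deterministic baseline can block the existing factored method.

### Optimization Criterion

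The learner knows the behavior policy $\pi_b$ and receives a batch $\mathcal D$ of $N$ independent trajectories generated by it, each with $H$ transitions. It returns a policy $\pi'$. We call the learner *safe* if $V(\pi',M)\ge V(\pi_b,M)$ with probability at least $1-\delta$. Returning $\pi_b$ is always safe, so we also measure the *loss* $V^*(M)-V(\pi',M)$.

### Baseline Bootstrapping

SPI with Baseline Bootstrapping (SPIBB) keeps the probabilities of $\pi_b$ on insufficiently observed state-action pairs and optimizes the others (Laroche, Trichelair, and Tachet des Combes 2019). Let $\#(c)$ be the number of uses of component $c$ in $\mathcal D$. Given a threshold $m$, the *known components* are

$$K=\{c\in\mathcal Q:\#(c)\ge m\}.\tag{2}$$

Factored SPIBB (Simão and Spaan 2019) can raise the probability of $a$ in $s$ only if $D(s,a,i)\in K$ for all $i$. One unknown component therefore blocks a deviation, however little it matters.

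## Improving Deterministic Policies

This section introduces our condition on the baseline and the quantity that governs the loss. We then describe the algorithm and prove the upper and lower bounds.

### Overlap and Hidden Reach

**Definition 1.** Let $Z\subseteq[n]$ and let $b$ be a positive integer. The baseline has *$(Z,b)$-overlap* if, almost surely, for all $t$ and $a$,

$$\Pr\nolimits_{\pi_b}\big(a_t=a\mid s_0[Z],a_0,\dots,a_{t-1},s_t[Z]\big)\ge2^{-b}.\tag{3}$$

We call $Z$ the *core*. Condition (3) implies $|A|\le2^b$. For $Z=[n]$ it is the usual requirement that the policy randomize in every state it visits. For $Z\ne[n]$ a deterministic policy can satisfy it. For $Z=\emptyset$ it constrains only the distribution of the action sequence.

**Definition 2.** The *hidden reach* is

$$\Lambda_Z(b)=\sup_{B_0,B_1,\dots}\ \sum_{t\ge1}\gamma^t\,w\big(\Gamma_t(B_0\cup\dots\cup B_{t-1})\big),\tag{4}$$

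where each $B_u$ is a subset of $[n]\setminus Z$ with at most $b$ elements.

This is a discounted form of influence maximization (Kempe, Kleinberg, and Tardos 2003), with $b$ new seeds per step. It depends on neither the transition probabilities nor the domain sizes.

### Masked SPI

When a policy uses an unknown component, we give up on predicting the affected factor and continue to predict the others.

Given $K\subseteq\mathcal Q$, a trajectory defines *masked states* $\bar s_t$ as follows. We set $\bar s_0=s_0$. We set $\bar s_{t+1}[i]=s_{t+1}[i]$ if no parent of $i$ has the value $\bot$ in $\bar s_t$ and $D(s_t,a_t,i)\in K$. Otherwise $\bar s_{t+1}[i]=\bot$, and we call $i$ *masked*. The reward $\bar R(\bar s,a)$ is the minimum of $R(s,a)$ over all completions $s$ of $\bar s$.

Given the entire past, the distribution of $\bar s_{t+1}$ depends only on $(\bar s_t,a_t)$ and involves only components in $K$. This defines an MDP $M_K$. Replacing these components by estimates gives $\hat M_K$. A policy for either MDP can be run in $M$ by storing which factors are masked.

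For $\epsilon,\delta\in(0,1)$ we use the parameters

$$H=\Big\lceil\frac1{1-\gamma}\ln\frac6{\epsilon(1-\gamma)^2}\Big\rceil,\qquad \kappa=H\max_i|Anc_H(i)|,$$

$$\theta=\frac{\epsilon(1-\gamma)^2}{6\kappa},\qquad m=\Big\lceil\frac1{2\theta^2}\ln\frac{3\cdot2^d|\mathcal Q|}{\delta}\Big\rceil.$$

They satisfy

$$\gamma^H\le\frac{\epsilon(1-\gamma)^2}6,\qquad \kappa\le H\min\{n,k^H\},\qquad m\ge18\ln\frac{3|\mathcal Q|}\delta.\tag{5}$$

**Algorithm 1** Masked SPI.

*Input:* a batch $\mathcal D$ with $N\ge m$, parameters $\epsilon,\delta$, the policy $\pi_b$ and the dependency function $D$.

1. Compute $K$ by (2).
2. For each $c\in K$, let $\hat P(\cdot\mid c)$ be the empirical distribution of its first $m$ outcomes.
3. Compute a policy $\hat\pi$ that is optimal in every state of $\hat M_K$, and its value $\hat V$.
4. Let $\hat V_b$ be the average of $\sum_{t<H}\gamma^tR(s_t,a_t)$ over the batch.
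5. Return $\pi'=\hat\pi$ if $\hat V\ge\hat V_b+2\epsilon$, and $\pi'=\pi_b$ otherwise.

The algorithm needs neither $Z$ nor $b$. Its last step is a safety test in the manner of Thomas, Theocharous, and Ghavamzadeh (2015). Like Factored SPIBB, it enumerates states when planning, so our results concern information and not running time.

### Benefits of Masking

We can now make the boiler example precise. Let factors and actions be binary, let $Pa(i)=\{i\}$, and let $\mu$ be uniform. Each factor takes the value of the last action with probability $3/4$, and the reward is the average of the factors. The policy $\pi_b(s)=1-s[1]$ has $(\emptyset,2)$-overlap.

By symmetry $\pi_b$ earns $1/2$ per step, whereas always playing $1$ earns $3/4$ from time $1$ on. The components $(1,0,0)$ and $(1,1,1)$ never occur, and every deviation uses one of them. Hence Factored SPIBB loses $\gamma/(4(1-\gamma))$ for all $n$ and $N$. By Theorem 1 below, Masked SPI loses at most $36\gamma/(n(1-\gamma)^2)+4\epsilon$.

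### Theoretical Analysis

We first bound the loss by the discounted weight of the masked factors,

$$L_K(\pi)=\sum_{t\ge1}\gamma^t\sum_iw_i\Pr\nolimits_\pi(\bar s_t[i]=\bot).$$

This quantity cannot increase when $K$ grows.

**Proposition 1.** *For any baseline, with probability at least $1-2\delta/3$,*

$$V(\pi',M)\ge\max\Big\{V(\pi_b,M),\ V^*(M)-L_K(\pi^*)-\tfrac{10}3\epsilon\Big\}.$$

*Proof.* By (1), $R(s_t,a_t)-\bar R(\bar s_t,a_t)$ lies between $0$ and the weight of the masked factors. Moreover, access to the unmasked past cannot raise the expected masked return above $V^*(M_K)$, because the masked transition law holds conditionally on that past. Therefore

$$V(\hat\pi,M)\ge V(\hat\pi,M_K),\qquad V^*(M_K)\ge V^*(M)-L_K(\pi^*).\tag{6}$$

The reward $\bar R$ also satisfies (1), with $\bot$ treated as an ordinary value. Indeed, a completion of $\bar s'$ can be turned into a completion of $\bar s$ by changing only factors on which $\bar s$ and $\bar s'$ differ.

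We may generate the batch by giving each component an independent i.i.d. sequence of outcomes, read in order. Apply Hoeffding's inequality to the first $m$ outcomes of each component and to each subset of its domain. Except with probability $|\mathcal Q|2^de^{-2m\theta^2}\le\delta/3$, every estimate is within total variation distance $\theta$ of the truth.

The bias of $\hat V_b$ is at most $\gamma^H/(1-\gamma)\le\epsilon/6$. Hence $|\hat V_b-V(\pi_b,M)|\le\epsilon$, except with probability $2e^{-N\epsilon^2(1-\gamma)^2/2}\le\delta/3$. Assume that both estimates are accurate.

Run $M_K$ and $\hat M_K$ from the same state and first action. Afterwards, use in both copies the actions that are optimal for one of them. Couple the factors independently, using a maximal coupling whenever the parents of a factor agree.

If factor $i$ differs at time $t\le H$, then some $v\in Anc_{t-u}(i)$ differed at a time $u\in[1,t]$ although its parents agreed at time $u-1$. There are at most $\kappa$ such pairs $(u,v)$, and each event has probability at most $\theta$. The expected return of the other copy is at most its own optimal action value. Exchanging the roles of the copies, we find that the optimal action values of the two MDPs differ everywhere by at most

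$$\beta=\frac{\kappa\theta+\gamma^H}{1-\gamma}\le\frac{\epsilon(1-\gamma)}3.$$

Thus $|\hat V-V^*(M_K)|\le\epsilon/3$. Every action of $\hat\pi$ is $2\beta$-optimal in $M_K$, so $\hat\pi$ loses at most $2\beta/(1-\gamma)\le2\epsilon/3$ there (Singh and Yee 1994). By (6), $V(\hat\pi,M)\ge\hat V-\epsilon$.

If the test succeeds, then $V(\hat\pi,M)\ge\hat V_b+\epsilon\ge V(\pi_b,M)$. If it fails, then $V(\pi_b,M)\ge\hat V-3\epsilon$. In both cases $\pi'$ is at least as good as $\pi_b$ and has value at least $\hat V-3\epsilon$. The second inequality in (6) completes the proof. □

To bound $L_K$ we use a standard fact: conditioning on an event disturbs independent variables by a limited total amount. It is a form of Shearer's inequality (Chung et al. 1986), used in a similar way by Raz (1998).

**Lemma 1.** *Let $(\chi_v)_{v\in U}$ be finitely many independent random variables with finite ranges, and let $E$ be an event of positive probability. There is a vector $x\ge0$ with $x(U)\le\ln(1/\Pr(E))$ such that, for every $J\subseteq U$ and every event $F$ determined by $(\chi_v)_{v\in J}$,*

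$$\Big|\sqrt{\Pr(F\mid E)}-\sqrt{\Pr(F)}\Big|\le\sqrt{x(J)}.$$

*Proof.* Let $\nu$ be the law of $\chi$ and $\nu'$ its law given $E$. Order $U$ and set

$$x_v=\mathbb E_{\nu'}\,\mathrm{KL}\big(\nu'(\chi_v\mid\chi_{<v})\,\|\,\nu_v\big).$$

The chain rule and the bound $\nu'\le\nu/\Pr(E)$ give $x(U)=\mathrm{KL}(\nu'\|\nu)\le\ln(1/\Pr(E))$. The chain rule for the marginals on $J$ conditions on fewer variables, so convexity gives $\mathrm{KL}(\nu'_J\|\nu_J)\le x(J)$. Now apply data processing to the indicator of $F$, and use $\mathrm{KL}(p\|p')\ge\sum_z(\sqrt{p_z}-\sqrt{p'_z})^2$. □

The next proposition is the main step. It compares two policies whose state-action distributions may have disjoint supports, by conditioning both to play the same action sequence.

**Proposition 2.** *Suppose that $\pi_b$ has $(Z,b)$-overlap. For every policy $\pi$ and every $\tau\ge1$ there is a vector $y\ge0$, supported outside $Z$, with $y([n])\le4.2\,b\tau$, such that for every fixed $K\subseteq\mathcal Q$, every $t\le\tau$ and every $i$,*

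$$\Pr\nolimits_\pi(\bar s_t[i]=\bot)\le y(Anc_t(i))+3\cdot2^{b\tau}\Pr\nolimits_{\pi_b}(\bar s_t[i]=\bot).\tag{7}$$

*Proof.* **A common probability space.** Give each *site* $(u,v)\in\{0,\dots,\tau\}\times[n]$ an independent noise variable. For $u=0$ it is the initial value of $v$. For $u\ge1$ it is a table with one outcome for each component of $v$, from which $s_u[v]$ is read. Let $\omega$ be the independent internal randomness of the policies.

For $\alpha\in A^\tau$, the *$\alpha$-run* is the trajectory obtained by playing $\alpha$ on this noise. Let $E_\alpha$ and $E^b_\alpha$ be the events that $\pi$ and $\pi_b$, respectively, play $\alpha$. On either event, the trajectory of that policy is the $\alpha$-run.

Call $(u,v)$ *inner* if $Anc_u(v)\subseteq Z$. If $(u,v)$ is inner and $u\ge1$, then $(u-1,v')$ is inner for every $v'\in Pa(v)$. Let $\chi_0$ collect the noise of the inner sites. Assign every other site $(u,v)$ an *owner* in $Anc_u(v)\setminus Z$, and for $o\notin Z$ let $\chi_o$ collect the noise of the sites owned by $o$. The variables $\chi_0$, $(\chi_o)_{o\notin Z}$ and $\omega$ are independent.

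Let $F_\alpha$ be the event that $i$ is masked at time $t$ in the $\alpha$-run. It depends only on sites $(u,v)$ with $u\le t$ and $v\in Anc_{t-u}(i)$. The owner of such a site, if it has one, lies in $Anc_u(v)\subseteq Anc_t(i)$. So, given $\chi_0$, the event $F_\alpha$ is determined by $(\chi_o)_{o\in J}$, where $J=Anc_t(i)\setminus Z$.

**The baseline plays every sequence.** We claim that

$$\Pr(E^b_\alpha\mid\chi_0)\ge2^{-b\tau}.\tag{8}$$

Let $G_u$ be the event that $\pi_b$ plays $\alpha_0,\dots,\alpha_{u-1}$. Let $Y_u$ list the values of the inner sites of the $\alpha$-run up to time $u$. It is a function of $\chi_0$. Both $G_u$ and $G_{u+1}$ are determined by $Y_u$, $(\chi_o)_{o\notin Z}$ and $\omega$. Hence

$$\Pr(G_{u+1}\mid\chi_0)=\Pr(G_u\mid\chi_0)\,\Pr(G_{u+1}\mid G_u,Y_u).$$

On $G_u$, the list $Y_u$ consists of values actually taken by factors in $Z$ under $\pi_b$. The last conditioning is therefore coarser than the one in (3), and the last factor is at least $2^{-b}$. Induction on $u$ proves (8).

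**Comparison.** Condition on $\chi_0$ and write $p_\alpha=\Pr(E_\alpha\mid\chi_0)$. For each $\alpha$ with $p_\alpha>0$, apply Lemma 1 to $(\chi_o)_{o\notin Z}$ with the events $E_\alpha$ and $E^b_\alpha$. This gives vectors $x^\alpha$ and $\tilde x^\alpha$, with totals at most $\ln(1/p_\alpha)$ and $b\tau\ln2$. They do not depend on $K$, $t$ or $i$.

We compare both conditional probabilities of $F_\alpha$ with $\Pr(F_\alpha\mid\chi_0)$. The triangle inequality and Cauchy–Schwarz give

$$\Pr(F_\alpha\mid E_\alpha,\chi_0)\le3x^\alpha(J)+3\tilde x^\alpha(J)+3\Pr(F_\alpha\mid E^b_\alpha,\chi_0).$$

Multiply by $p_\alpha$, sum over $\alpha$ and average over $\chi_0$. The left side becomes the left side of (7). By (8), $p_\alpha\le1\le2^{b\tau}\Pr(E^b_\alpha\mid\chi_0)$, so the last term contributes at most the last term of (7). The other terms give $y(J)$, where

$$y=3\,\mathbb E\sum_\alpha p_\alpha(x^\alpha+\tilde x^\alpha).$$

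The entropy of $(p_\alpha)$ is at most $\tau\ln|A|\le b\tau\ln2$. Thus $y([n])\le6b\tau\ln2\le4.2\,b\tau$. □

The vector $y$ is a fractional choice of the seeds in (4). We convert it to an integral choice by randomized rounding, analyzed as in Goemans and Williamson (1994).

**Lemma 2.** *For $j\ge0$, let $y^j\ge0$ be supported outside $Z$, with total at most $4.2\,b\,2^{j+1}$. Then*

$$\sum_{t\ge1}\gamma^t\sum_iw_i\min\big\{1,\ y^{\lfloor\log_2t\rfloor}(Anc_t(i))\big\}\le18\Lambda_Z(b).$$

*Proof.* Let $I_0=\{0\}$, and let $I_j=\{2^{j-1},\dots,2^j-1\}$ for $j\ge1$. For $u\in I_j$, form $B_u$ from $b$ independent draws. Each draw returns $v$ with probability $y^j_v/(4.2\,b\,2^{j+1})$, and returns nothing with the remaining probability.

Fix $t$ and $i$, and put $j=\lfloor\log_2t\rfloor$ and $z=y^j(Anc_t(i))$. The sets $B_0,\dots,B_{t-1}$ include at least $b\,2^{j-1}$ draws made with $y^j$. So they meet $Anc_t(i)$ with probability at least

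$$1-e^{-z/16.8}\ge\frac z{16.8+z}\ge\frac{\min\{1,z\}}{18}.$$

Taking the expectation of the sum in (4) proves the claim. □

**Theorem 1** (Near-optimal safe improvement). *Suppose that $\pi_b$ has $(Z,b)$-overlap and*

$$N\ge\frac{12\,\kappa\,q\,m\,2^{bH}}{\epsilon(1-\gamma)}.\tag{9}$$

*Then, with probability at least $1-\delta$, the output of Masked SPI satisfies*

$$V(\pi',M)\ge\max\big\{V(\pi_b,M),\ V^*(M)-18\Lambda_Z(b)-4\epsilon\big\}.$$

*Proof.* Let $\lambda=\epsilon(1-\gamma)/(6\kappa q2^{bH})$, so that $N\lambda\ge2m$. Let $K_0$ be the set of components that a trajectory of the batch uses with probability at least $\lambda$. By the Chernoff bound and (5), $K\supseteq K_0$ except with probability $|\mathcal Q|e^{-m/4}\le\delta/3$.

Consider masking with the fixed set $K_0$. If $i$ is masked at a time $t\le H$, then some factor in $Anc_H(i)$ has used a component outside $K_0$. Under $\pi_b$ this has probability at most $\kappa q\lambda$.

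For each $j$, apply Proposition 2 to $\pi^*$ with $\tau=\min\{2^{j+1},H\}$, and call the resulting vector $y^j$. For $t\le H$ we obtain

$$\Pr\nolimits_{\pi^*}(\bar s_t[i]=\bot)\le\min\big\{1,\ y^{\lfloor\log_2t\rfloor}(Anc_t(i))\big\}+\frac{\epsilon(1-\gamma)}2.$$

Later times contribute at most $\epsilon/6$ to $L_{K_0}(\pi^*)$. By Lemma 2, $L_{K_0}(\pi^*)\le18\Lambda_Z(b)+2\epsilon/3$. Since $L_K\le L_{K_0}$ when $K\supseteq K_0$, Proposition 1 gives the result. □

A sparse graph can contain very influential factors, but it cannot contain many.

**Corollary 1** (A bounded core suffices). *For every dependency graph and all $w,\gamma,b,\epsilon$, there is a set $Z$ with*

$$|Z|\le\frac{18\,b\,k^H}{\epsilon(1-\gamma)^2}$$

*such that, under $(Z,b)$-overlap and (9), Masked SPI is safe and loses at most $8\epsilon$ with probability at least $1-\delta$.*

*Proof.* Let $\phi=\epsilon(1-\gamma)^2/(18b)$ and $Z=\{v:w(\Gamma_H(\{v\}))>\phi\}$. The size bound follows from

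$$\sum_vw(\Gamma_H(\{v\}))=\sum_iw_i|Anc_H(i)|\le k^H.$$

Moreover,

$$\Lambda_Z(b)\le\sum_{t\le H}\gamma^tbt\phi+\frac{\gamma^H}{1-\gamma}\le\frac\epsilon{18}+\frac\epsilon6.$$

Now apply Theorem 1. □

The bound on $|Z|$ does not depend on $n$. With the other parameters fixed, (9) requires only $O(\log n)$ trajectories.

### A Matching Lower Bound

Let $\Lambda^-_Z(b)$ be the supremum in (4), restricted to sequences with $\Gamma_u(B_u)\cap Z=\emptyset$ for all $u$. Call $Z$ *closed* if it contains the parents of its members. For closed $Z$, and in particular for $Z=\emptyset$, the restriction holds automatically and $\Lambda^-_Z(b)=\Lambda_Z(b)$.

**Theorem 2** (The hidden reach is unavoidable). *Fix any dependency graph, weights $w$, discount factor $\gamma$, set $Z\ne[n]$ and integer $b\ge1$. There are finitely many factored MDPs on this graph, with two actions and a common $S$, $\mu$ and $R$ satisfying (1), and one stationary deterministic policy $\pi_b$, such that:*

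1. *$\pi_b$ has $(Z,b)$-overlap in each MDP;*
2. *every learner, given any number of trajectories of any length, has expected loss at least $\Lambda^-_Z(b)/9$ in one of the MDPs.*

*This holds even if the learner need not be safe and the returned policy continues to learn during execution.*

*Proof.* Choose $L\ge1$ and admissible sets $B_0,\dots,B_{L-1}$ for which the first $L$ terms of (4) sum to at least $\frac89\Lambda^-_Z(b)$. Deleting repeated elements makes the sets disjoint without changing the sum. Fix a factor $o\notin Z$.

**The environments.** Let $A=\{0,1\}$. There is one MDP $M_\sigma$ for each $\sigma\in\{0,1\}^L$. The value of each factor has five fields:

- a *clock* in $\{0,\dots,L\}$, initially $0$;
- a *record* in $\{0,1\}^L$, initially zero;
- *flags* in $\{0,1\}^L$, initially zero, except that flag $u$ of each $v\in B_u$ is an independent fair bit;
- a *coin*, which is a fresh fair bit at every time;
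- a *payoff* in $\{0,\frac12,1\}$, initially $\frac12$.

The reward is the $w$-weighted sum of the payoffs. At each step, a factor replaces its flags by the coordinatewise OR of the flags of its parents.

If its clock is $u<L$, the factor also writes the action $a$ in position $u$ of its record and advances the clock. It has a *conflict* if its new record and new flags have a $1$ in the same position. Its new payoff is $\mathbb 1(a=\sigma_u)$ if it has a conflict, and $\frac12$ otherwise. If the clock is $L$, the clock and record stay fixed and the new payoff is $\frac12$.

**The baseline.** The policy reads the clock $u$ of factor $o$. If $u<L$ and $B_u\ne\emptyset$, it plays $1$ exactly when no factor has flag $u$ set. Otherwise it plays the coin of $o$.

Whether some factor has flag $u$ set does not change over time. So $\pi_b$ never causes a conflict, and the distribution of the batch does not depend on $\sigma$.

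The action $a_u$ is a function either of the initial flags of $B_u$ or of the current coin of $o$. The sets are disjoint, $\Gamma_u(B_u)\cap Z=\emptyset$, and coins are never copied. Hence $a_u$ is independent of the history in (3). It equals $1$ with probability $2^{-|B_u|}$ in the first case and $\frac12$ in the second, which proves overlap.

**The value of any learner.** Draw $\sigma$ uniformly. The returned policy is independent of $\sigma$. During its execution, $\sigma_u$ has no effect before the transition from time $u$ to $u+1$. So $\sigma_u$ is independent of $(s_u,a_u)$, and this pair determines the conflicts in that transition. Every payoff therefore has mean $\frac12$.

**The value of an informed policy.** In $M_\sigma$, consider the policy that plays $a_u=\sigma_u$ for $u<L$. Its payoffs are $1$ after a conflict and $\frac12$ otherwise.

Let $t\le L$, and suppose that $i\in\Gamma_t(\{v\})$ for some $v\in B_u$ with $u<t$. With probability $\frac14$, both $\sigma_u$ and the initial flag $u$ of $v$ equal $1$. In that case $i$ has a conflict at time $t$. Its mean payoff at that time is thus at least $\frac12+\frac18$.

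Averaged over $\sigma$, the informed policy beats the learner by at least $\frac18\cdot\frac89\Lambda^-_Z(b)$. Some $\sigma$ attains at least this average. □

For closed $Z$, Theorems 1 and 2 place the worst-case loss with unlimited data between $\Lambda_Z(b)/9$ and $18\Lambda_Z(b)$.

For $b=1$, the actions of the baseline in Theorem 2 are independent fair bits. The uniformly random policy has the same action distribution, and its limiting loss is zero because $\Lambda_{[n]}(1)=0$. The lower bound is therefore due to the dependence of the actions on the state.

If $Z$ is not closed, we do not obtain matching constants, but we still determine when the loss vanishes. Let

$$\mathrm{Inf}_Z=\max_{v\notin Z}\sum_{t\ge1}\gamma^tw(\Gamma_t(\{v\})).$$

A single seed in $B_0$ is always admissible, and the first $h$ terms of (4) involve at most $hb$ seeds. So, for every $h\ge1$,

$$\mathrm{Inf}_Z\le\Lambda^-_Z(b)\le\Lambda_Z(b)\le hb\,\mathrm{Inf}_Z+\frac{\gamma^{h+1}}{1-\gamma}.$$

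For fixed $b$ and $\gamma$, the worst-case loss along a sequence of weighted graphs and cores tends to zero if and only if $\mathrm{Inf}_Z$ does.

### Noisy Environments

Condition (9) is exponential in the horizon. Overlap alone cannot remove this dependence, since even the uniformly random policy needs exponentially many trajectories to open a combination lock. In a noisy environment we can remove it, and we can also replace (3) by a condition on the observed counts.

Call the batch *$(Z,p)$-balanced* if, for every factor $i$, action $a$ and assignment $z$ to $Pa(i)\cap Z$, at least $pNH$ transitions use $a$ in a state that agrees with $z$. For $Z=\emptyset$ this says only that each action makes up at least a fraction $p$ of the log.

A *sunflower* is a collection of sets whose pairwise intersections all equal one set, its *kernel*.

**Lemma 3** (Erdős and Rado 1960). *Among more than $\ell!\,(r-1)^\ell$ distinct sets of size at most $\ell$, some $r$ form a sunflower.*

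Since $r$ copies of one set also form a sunflower, the conclusion holds for any list of more than $\ell!\,r^{\ell+1}$ such sets, with repetitions allowed.

**Theorem 3** (Improvement from counts on the core). *Suppose that every component and every marginal of $\mu$ gives each value probability at least $\eta>0$. Fix $p\in(0,1)$ and set*

$$\rho=\eta^k,\qquad r=\Big\lceil\frac{16}\rho\ln\frac{2e}p\Big\rceil.$$

*Let $\pi_b$ be arbitrary, and let $N\ge m$ and $NH\ge4m/(\rho p)$. With probability at least $1-\delta$, for every $Z$ such that the batch is $(Z,p)$-balanced,*

$$V(\pi',M)\ge\max\big\{V(\pi_b,M),\ V^*(M)-\Lambda_Z(k\,\ell!\,r^{\ell+1})-4\epsilon\big\},$$

*where $\ell=\max_i|Pa(i)\cap Z|$.*

*Proof.* A *pattern* is an assignment to a nonempty subset of a parent set. There are at most $|\mathcal Q|^2$ patterns, because $g+1\le g^2$ for every domain size $g\ge2$.

Fix $r$ patterns on disjoint sets. Call a transition *poor* if its starting state matches fewer than $\rho r/2$ of them. Given everything that precedes it in the batch, that state has a product distribution. It thus matches the patterns independently, each with probability at least $\rho$. By the Chernoff bound, the transition is poor with conditional probability at most $e^{-\rho r/8}$.

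Let $h=\lceil pNH/2\rceil$, so that $\rho h\ge2m$. The probability of at least $h$ poor transitions is at most

$$\binom{NH}he^{-\rho rh/8}\le\Big(\frac{2e}p\Big)^he^{-\rho rh/8}\le e^{-\rho rh/16}\le e^{-rm/8}.$$

By (5), $(|\mathcal Q|^2e^{-m/8})^r\le\delta/3$. So, except with probability $\delta/3$, every choice of $r$ disjoint patterns has fewer than $pNH/2$ poor transitions. Assume this event, and let the batch be $(Z,p)$-balanced.

Fix $(s,a)$ and let $W=\{i:D(s,a,i)\notin K\}$. Each $i\in W$ has a parent outside $Z$, since otherwise its component would have count at least $pNH\ge m$. Choose a maximal $W'\subseteq W$ for which the sets $Pa(i)\setminus Z$ are pairwise disjoint. We claim that $|W'|\le\ell!\,r^{\ell+1}$.

Otherwise, $W'$ has $r$ members whose sets $Pa(i)\cap Z$ form a sunflower, with some kernel $C$. Their patterns $s[Pa(i)\setminus C]$ lie on disjoint sets. By balance, at least $pNH$ transitions use $a$ and agree with $s$ on $C$. At least $pNH/2$ of these are not poor, and each such transition uses at least $\rho r/2$ of the $r$ components $D(s,a,i)$. The counts of these components then sum to at least $\rho rpNH/4\ge rm$. So one of them belongs to $K$, a contradiction.

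Let $B(s,a)=\bigcup_{i\in W'}(Pa(i)\setminus Z)$. This set has at most $k\,\ell!\,r^{\ell+1}$ elements, and maximality gives $W\subseteq\Gamma_1(B(s,a))$. By induction, on every trajectory the factors masked at time $t$ lie in

$$\Gamma_t\big(B(s_0,a_0)\cup\dots\cup B(s_{t-1},a_{t-1})\big).$$

Hence $L_K(\pi^*)\le\Lambda_Z(k\,\ell!\,r^{\ell+1})$, and Proposition 1 completes the proof. □

For fixed $k$, the required batch size is polynomial in $n$, $d$, $\log|A|$, $1/\eta$, $1/p$, $1/\epsilon$, $1/(1-\gamma)$ and $\log(1/\delta)$. For $Z=\emptyset$ the term that remains with unlimited data is $\Lambda_\emptyset(kr)$, which grows at most logarithmically in $1/p$.

## Analysis of Specific Structures

We now evaluate (4) for uniform weights $w_i=1/n$. All cores in the table are closed, so both Theorems 1 and 2 apply.

| Dependency graph | Core $Z$ | Hidden reach |
|---|---|---|
| Isolated factors | $\emptyset$ | $\dfrac{b\gamma}{n(1-\gamma)^2}$ |
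| Bidirectional ring | $\emptyset$ | $\dfrac{b\gamma(3+\gamma)}{n(1-\gamma)^3}$ |
| Star, edges leaving the hub | $\emptyset$ | $\dfrac{\gamma}{1-\gamma}$ |
| Star, edges leaving the hub | the hub | $\dfrac{b\gamma}{n(1-\gamma)^2}$ |

Each entry is an upper bound for all $n$ and is asymptotically exact as $n\to\infty$. At time $t$ there are at most $bt$ seeds. Each reaches one factor in the first and last rows, and at most $2t+1$ factors in the ring. Widely separated seeds attain these bounds up to any fixed time. In the third row, the hub alone reaches every factor. For a large star, overlap on this one factor reduces the loss from a constant to order $1/n$.

If every factor has at most $\Delta$ children, counting itself, then

$$\Lambda_\emptyset(b)\le\sum_{t\ge1}\gamma^t\min\{1,bt\Delta^t/n\}.$$

Using $\min\{1,x\}\le x^c$, this is $O((b/n)^c)$ for every $c\in(0,1]$ with $\gamma\Delta^c<1$. On such graphs the loss vanishes for every discount factor, even if $b$ grows with $n$, provided $b=o(n)$.

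These bounds are informative when an action affects many factors, as a boiler or a price does. If an action changes only one of $n$ equally weighted factors, the value of control can be as small as the bound itself.

## Related Work

Simão and Spaan (2019) demonstrated experimentally that a factored model can improve a deterministic baseline. Later work on SPIBB studies smaller count thresholds (Wienhöft et al. 2023) and shared parameters (Engelen, Pérez, and Suilen 2025). These methods still forbid deviations whose transitions have no relevant samples.

The closest near-optimality guarantee we know is that of Uehara and Sun (2022). It competes with any policy whose occupancy of each component is bounded by a multiple of its occupancy in the data. Pitis et al. (2022) likewise generalize to states whose parent configurations are supported by the data. Liu et al. (2020) and Kidambi et al. (2020) allow uncovered pairs, but their bounds charge the entire remaining return for reaching one. None of these bounds certifies a vanishing loss in the boiler example.

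Masking is a factorwise version of the pessimistic absorbing state of Kidambi et al. Its locality analysis resembles that of Qu, Wierman, and Li (2020) for networked MDPs. Optimizing against all plausible models is another established way to handle missing components (Petrik, Ghavamzadeh, and Chow 2016; Uehara and Sun 2022; Schnitzer, Abate, and Parker 2025). Our contribution is to determine how much the missing components can cost, given only overlap on the actions and the core.

In causal inference, Hansen (2008) identifies effects from overlap on a prognostic score, which must carry all the information that the covariates hold about the outcome. Our core need not have this property. D'Amour et al. (2021) use the chain rule for relative entropy to show that strict overlap forces most covariates to be nearly balanced. We use the same tool to obtain approximate local coverage when overlap on the full state fails. The replacement of a few arbitrary bits of information by a few compromised coordinates also parallels presampling in cryptography (Unruh 2007).

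## Conclusions and Future Work

We determined, within a universal constant and for every dependency graph, how much value can be hidden by a deterministic baseline whose actions are unpredictable from earlier actions. The answer is the hidden reach. It is small when no single factor is influential. In any graph of bounded in-degree, it can be made small by requiring overlap on a core of bounded size.

Several questions remain open. Our bounds match within a constant only for closed cores, and the lower bound uses domains that grow with the horizon. We have not shown that the loss in Theorem 3 is optimal. We also assumed a known graph and reward, and we left the complexity of planning aside.

## References

Boutilier, C.; Dearden, R.; and Goldszmidt, M. 2000. Stochastic dynamic programming with factored representations. *Artificial Intelligence* 121.

Chung, F. R. K.; Graham, R. L.; Frankl, P.; and Shearer, J. B. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A* 43.

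D'Amour, A.; Ding, P.; Feller, A.; Lei, L.; and Sekhon, J. 2021. Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221.

Engelen, K.; Pérez, G. A.; and Suilen, M. 2025. Data-efficient safe policy improvement using parametric structure. arXiv:2507.15532.

Erdős, P., and Rado, R. 1960. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35.

Goemans, M. X., and Williamson, D. P. 1994. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics* 7.

Hansen, B. B. 2008. The prognostic analogue of the propensity score. *Biometrika* 95.

Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the spread of influence through a social network. In *KDD*.

Kidambi, R.; Rajeswaran, A.; Netrapalli, P.; and Joachims, T. 2020. MOReL: Model-based offline reinforcement learning. In *NeurIPS*.

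Laroche, R.; Trichelair, P.; and Tachet des Combes, R. 2019. Safe policy improvement with baseline bootstrapping. In *ICML*.

Liu, Y.; Swaminathan, A.; Agarwal, A.; and Brunskill, E. 2020. Provably good batch reinforcement learning without great exploration. arXiv:2007.08202.

Petrik, M.; Ghavamzadeh, M.; and Chow, Y. 2016. Safe policy improvement by minimizing robust baseline regret. In *NeurIPS*.

Pitis, S.; Creager, E.; Mandlekar, A.; and Garg, A. 2022. MoCoDA: Model-based counterfactual data augmentation. In *NeurIPS*.

Qu, G.; Wierman, A.; and Li, N. 2020. Scalable reinforcement learning of localized policies for multi-agent networked systems. In *L4DC*.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27.

Schnitzer, Y.; Abate, A.; and Parker, D. 2025. Efficient solution and learning of robust factored MDPs. arXiv:2508.00707.

Simão, T. D., and Spaan, M. T. J. 2019. Safe policy improvement with baseline bootstrapping in factored environments. In *AAAI*.

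Singh, S. P., and Yee, R. C. 1994. An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16.

Thomas, P. S.; Theocharous, G.; and Ghavamzadeh, M. 2015. High confidence policy improvement. In *ICML*.

Uehara, M., and Sun, W. 2022. Pessimistic model-based offline reinforcement learning under partial coverage. In *ICLR*. arXiv:2107.06226.

Unruh, D. 2007. Random oracles and auxiliary input. In *CRYPTO*.

Wienhöft, P.; Suilen, M.; Simão, T. D.; Dubslaff, C.; Baier, C.; and Jansen, N. 2023. More for less: Safe policy improvement with stronger performance guarantees. In *IJCAI*.
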